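\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{assume}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\xb}{\overline{\bm{x}}}
\newcommand{\A}{\bm{A}}
\newcommand{\W}{\bm{W}}
\newcommand{\Q}{\bm{Q}}
\newcommand{\I}{\bm{I}}
\newcommand{\uB}{\underline{B}}

\title{A Late Switch is All You Need:\\ A Short Convergence Proof for ALISTA with Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Liu, Wang and Yin proved that the unrolled network ALISTA, equipped with a momentum term, recovers $s$-sparse signals at the eventual rate $1-\sqrt{1-2\mu s+\mu}$, where $\mu$ is the mutual coherence. They also proved superlinear convergence for parameters that depend on the instance. Their argument rests on uniform bounds for the complex eigenvector matrix of the momentum iteration. We give a short proof of both theorems that needs no such bounds. Once the support has been found, a layer without momentum contracts strictly faster than the claimed rate. Any constant factor lost to momentum, or to conjugate gradients, is therefore recovered by \textbf{switching later}. The proof also gives a smaller leading constant and a noise term smaller by a factor of $\sqrt{s}$, under a weaker condition on the noise.
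\end{abstract}

\section{Introduction}

This paper concerns the recovery of a sparse vector $\x^*\in\mathbb{R}^n$ from the observation
\begin{equation}\label{eq:model}
\bm{b}=\A\x^*+\varepsilon ,
\end{equation}
in which the dictionary $\A\in\mathbb{R}^{m\times n}$ is known, $m<n$, and $\varepsilon\in\mathbb{R}^m$ is noise. Iterative thresholding \cite{ddd} is a classical way to do this. LISTA \cite{lista} treats its iterations as layers of a network and learns their weights. ALISTA \cite{alista} computes the weight matrix in advance and learns only scalars.

Chen, Liu, Wang and Yin \cite{hyper} added Polyak's momentum to ALISTA. Their main result, Theorem 1, provides one parameter sequence for a whole class of signals. The error bound decays at rate $\rho=2\mu s-\mu$ at first, and at rate $q=1-\sqrt{1-\rho}$ from a specified layer on. Their Theorem 2 obtains superlinear convergence from instance-dependent parameters. These two results underlie the design of their network HyperLISTA, and we reprove both.

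\subsection{Related Works}

The rate $\rho$ goes back to \cite{cpss}, together with the induction showing that suitable thresholds produce no false positives; see \cite{notes} for a recent exposition. The work \cite{jiao} ran such an induction in the $\ell_\infty$ norm for soft and hard thresholding, and \cite{zarka} adapted it to ALISTA. Support identification followed by linear convergence under a coherence condition appears in \cite{maleki,zeng}. For noiseless LISTA with support selection, \cite[Lemma 2]{ebt} exhibits two phases, the second with contraction factor at most $s\mu$. Steps 1 and 2 of our proof follow these works.

The only proof of the two theorems that we know is the original one \cite{hyper}. It turns on momentum once its error bound certifies the support. It then writes the iteration with a nonsymmetric matrix of doubled size, permutes this matrix into blocks, diagonalizes it over $\mathbb{C}$, and bounds the eigenvector matrix and its inverse uniformly over supports. These bounds enter the leading constant, the switching time and the noise condition. The conjugate gradient (CG) phase needs a second set of constants. We keep from \cite{hyper} the division into two phases, the comparison with the solution of the linear system on the support, and the representation of CG as a momentum method.

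The characteristic roots of the heavy-ball recurrence were computed by Polyak \cite{polyak}, and explicit non-asymptotic constants are given in \cite{wla}. The work \cite{liang} explains why an inertial method can be slower than the plain one after the support is identified. Choosing the momentum according to the identified support is studied in \cite{johnstone,mm}.

\subsection{Our Contributions}

We ask: \textit{does the proof need to know how far momentum can overshoot?}

It does not. \underline{First}, the second-phase rate without momentum, $\kappa=(s-1)\mu$, is strictly below $q$. Each such layer gains a factor $\kappa/q$ on the target bound. The theorem prescribes only the limit of the momentum coefficient, so we may wait until this gain outweighs any given constant. Of the spectral analysis, only the sign of one discriminant remains. \underline{Second}, the resulting lemma does not depend on the method to which one switches, so it covers momentum and CG at once. \underline{Lastly}, the overshoot no longer appears in the conclusions, which makes them stronger.

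The proof of Theorem~\ref{thm:linear} uses only elementary linear algebra. That of Theorem~\ref{thm:super} also uses three textbook properties of CG, stated where they are needed.

\section{Assumptions and Preliminaries}

\textbf{Mathematical Notations:}
We write $S=\mathrm{supp}(\x^*)$. The subscript $S$ selects entries of a vector or columns of a matrix. For a matrix, $\|\cdot\|_\infty$ is the operator norm induced by $\ell_\infty$, that is, the largest absolute row sum.

\medskip\noindent
\textbf{ALISTA with Momentum:}
Fix $\W\in\mathbb{R}^{m\times n}$. Starting from $\x^{(-1)}=\x^{(0)}=\bm 0$, layer $k\ge0$ computes
\begin{equation}\label{eq:net}
\begin{aligned}
\bm v^{(k)}&=\x^{(k)}+\gamma^{(k)}\W^T(\bm b-\A\x^{(k)})+\beta^{(k)}(\x^{(k)}-\x^{(k-1)}),\\
\x^{(k+1)}&=\eta^{p^{(k)}}_{\theta^{(k)}}(\bm v^{(k)}).
\end{aligned}
\end{equation}
The operator $\eta^p_\theta$ sets entries of magnitude at most $\theta$ to zero. It keeps any other entry if that entry is among the $p$ largest in magnitude, and otherwise shrinks it by $\theta$. Thus $\eta^n_\theta$ is hard thresholding, and no entry ever moves by more than $\theta$. We call layer $k$ \emph{plain} if $\gamma^{(k)}=1$ and $\beta^{(k)}=0$.

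\medskip\noindent
\textbf{Weight Matrix:}
As in \cite{hyper}, the matrix $\W^T\A$ is symmetric with unit diagonal. Put
\[
\mu=\max_{i\ne j}|(\W^T\A)_{i,j}|,\qquad C_W=\max_{i,j}|W_{i,j}| .
\]
Since $m<n$, we have $\W^T\A\neq\I$ and hence $\mu>0$.

\begin{assume}[Signals and noise]\label{as}
Let $s\ge1$ be an integer, $0<\uB\le B$ and $\sigma\ge0$. The instances $(\x^*,\varepsilon)$ range over
\[
\X=\big\{(\x^*,\varepsilon):\ \|\x^*\|_0\le s,\ \ \uB\le|x_i^*|\le B\text{ for }i\in\mathrm{supp}(\x^*),\ \ \|\varepsilon\|_1\le\sigma\big\}.
\]
Moreover, $s<(1+1/\mu)/2$ and
\begin{equation}\label{eq:noise}
N:=\frac{2C_W\sigma}{1-2\mu s+\mu}\le\frac{\uB}{2}.
\end{equation}
\end{assume}

Condition \eqref{eq:noise} makes precise the hypothesis of \cite{hyper} that $\sigma$ is small enough. The explicit conditions in the proofs there include $sN\le\uB/2$, so they imply \eqref{eq:noise}.

\section{Methodologies and Theories}

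We first compare the relevant rates, and then state the two theorems. Their proofs are in Appendices~\ref{app:linear} and~\ref{app:super}.

\subsection{Preparation: Three Rates and a Linear System}

Define
\[
\rho=(2s-1)\mu,\qquad q=1-\sqrt{1-\rho},\qquad \kappa=(s-1)\mu .
\]
Assumption~\ref{as} gives $0<\rho<1$. Since $\rho=2q-q^2$, we get the comparison on which the proof rests:
\begin{equation}\label{eq:rates}
0\le\kappa<\rho/2<q<\rho<1 .
\end{equation}

For an instance in $\X$, let $\Q=\W_S^T\A_S$. Each row of $\I-\Q$ has at most $s-1$ nonzero entries, all of magnitude at most $\mu$. Hence
\begin{equation}\label{eq:Q}
\|\I-\Q\|_\infty\le\kappa ,
\end{equation}
and the eigenvalues of the symmetric matrix $\Q$ lie in $[1-\kappa,1+\kappa]\subset(1/2,3/2)$. The system
\begin{equation}\label{eq:system}
\W_S^T(\A_S\x_S-\bm b)=\bm 0
\end{equation}
therefore has a unique solution $\xb\in\mathbb{R}^S$. It satisfies $\xb-\x_S^*=(\I-\Q)(\xb-\x_S^*)+\W_S^T\varepsilon$. As $\|\W^T\varepsilon\|_\infty\le C_W\sigma$, it follows that
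\begin{equation}\label{eq:oracle}
\|\xb-\x^*_S\|_\infty\le\frac{C_W\sigma}{1-\kappa}\le\frac N2 .
\end{equation}

\subsection{Uniform Parameters: The Improved Linear Rate}

\begin{theorem}[Theorem 1 of \cite{hyper}, with sharper constants]\label{thm:linear}
Under Assumption~\ref{as}, there is a single parameter sequence for which \eqref{eq:net} satisfies, on every instance in $\X$,
\begin{equation}\label{eq:linear}
\|\x^{(k)}-\x^*\|_2\le C_0\prod_{t=0}^{k}c^{(t)}+\frac{2\sqrt s\,C_W}{1-2\mu s+\mu}\,\sigma,\qquad k=1,2,\dots
\end{equation}
Here $C_0=\sqrt sB/q$ depends only on $s,B,\mu$, and the rates obey
\begin{align}
0<c^{(k)}&\le 2\mu s-\mu<1&&\text{for all }k,\label{eq:c1}\\
c^{(k)}&\le1-\sqrt{1-2\mu s+\mu}<2\mu s-\mu&&\text{for all }k\ge\frac{\log\uB-\log(2C_0)}{\log(2\mu s-\mu)}.\label{eq:c2}
\end{align}
The parameters satisfy
\begin{equation}\label{eq:par}
\begin{gathered}
\theta^{(k)}=\mu\sup_{\X}\|\x^{(k)}-\x^*\|_1+C_W\sigma,\qquad\gamma^{(k)}=1,\qquad p^{(k)}=n\qquad\text{for all }k,\\
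\beta^{(k)}=\big(1-\sqrt{1-2\mu s+\mu}\big)^2\qquad\text{for all large }k .
\end{gathered}
\end{equation}
\end{theorem}

The noise term in \cite{hyper} has $s$ in place of $\sqrt s$. The constant $C_0$ in the proof there exceeds $\sqrt sB/(q^2\rho)$, and a smaller $C_0$ strengthens both \eqref{eq:linear} and \eqref{eq:c2}.

The threshold in \eqref{eq:par} is the one used in Steps 1 and 2 of the original proof. The displayed formula in \cite{hyper} has a misplaced brace, which multiplies $C_W\sigma$ by $\mu$ as well. Appendix~\ref{app:disc} shows that the statement would be false under that reading.

\subsection{Instance-Adaptive Parameters: Superlinear Convergence}

\begin{theorem}[Theorem 2 of \cite{hyper}, with sharper constants]\label{thm:super}
Under Assumption~\ref{as}, there is an integer $L$ such that each instance in $\X$ admits a parameter sequence for which \eqref{eq:net} satisfies
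\begin{equation}\label{eq:super}
\|\x^{(k)}-\x^*\|_2\le\sqrt sB\prod_{t=0}^{k}\bar c^{(t)}+\frac{2\sqrt s\,C_W}{1-2\mu s+\mu}\,\sigma,\qquad k=1,2,\dots,
\end{equation}
with $0\le\bar c^{(k)}\le1$ for all $k$ and $\bar c^{(k)}=0$ for $k\ge L+s$. In every layer,
\[
\theta^{(k)}=\gamma^{(k)}\big(\mu\|\x^{(k)}-\x^*\|_1+C_W\sigma\big),\qquad p^{(k)}=n .
\]
For $k<L$, the parameters $\gamma^{(k)},\beta^{(k)}$ are as in Theorem~\ref{thm:linear}. From layer $L$ on, the network performs CG on the system \eqref{eq:system}.
\end{theorem}

\section{Conclusions and Discussions}

Both theorems follow from the standard analysis of thresholding without momentum, the inequality $\kappa<q$, and a late switch. The delay does not postpone the rate $q$, which holds from the layer named in \eqref{eq:c2}. Appendix~\ref{app:disc} shows that for Theorem~\ref{thm:linear} a delay of $O(s\log(2s))$ layers is enough.

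The proof also locates the source of the improvement from $\rho$ to $q$: hard thresholding stops altering the entries on the support. When $\rho=0.9$, for instance, we have $q\approx0.684$, while plain layers eventually contract by $\kappa<0.45$. This observation concerns worst-case bounds under Assumption~\ref{as}. It has no bearing on the empirical gains from momentum reported in \cite{hyper}.

{\small
\begin{thebibliography}{99}

\bibitem{cpss}
X.~Chen, J.~Liu, Z.~Wang, and W.~Yin.
Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds.
In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem{hyper}
X.~Chen, J.~Liu, Z.~Wang, and W.~Yin.
Hyperparameter tuning is all you need for LISTA.
In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2110.15900.

\bibitem{ddd}
I.~Daubechies, M.~Defrise, and C.~De~Mol.
An iterative thresholding algorithm for linear inverse problems with a sparsity constraint.
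\emph{Communications on Pure and Applied Mathematics}, 57(11):1413--1457, 2004.

\bibitem{lista}
K.~Gregor and Y.~LeCun.
Learning fast approximations of sparse coding.
In \emph{International Conference on Machine Learning}, 2010.

\bibitem{hs}
M.~R. Hestenes and E.~Stiefel.
Methods of conjugate gradients for solving linear systems.
\emph{Journal of Research of the National Bureau of Standards}, 49(6):409--436, 1952.

\bibitem{jiao}
Y.~Jiao, B.~Jin, and X.~Lu.
Iterative soft/hard thresholding with homotopy continuation for sparse recovery.
arXiv:1704.03121, 2017.

\bibitem{johnstone}
P.~R. Johnstone and P.~Moulin.
Local and global convergence of an inertial version of forward-backward splitting.
arXiv:1502.02281, 2015.

\bibitem{ebt}
Z.~Li, K.~Wu, Y.~Guo, and C.~Zhang.
Learned ISTA with error-based thresholding for adaptive sparse coding.
arXiv:2112.10985, 2021.

\bibitem{liang}
J.~Liang, J.~Fadili, and G.~Peyr\'e.
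Activity identification and local linear convergence of forward--backward-type methods.
arXiv:1503.03703, 2015.

\bibitem{alista}
J.~Liu, X.~Chen, Z.~Wang, and W.~Yin.
ALISTA: Analytic weights are as good as learned weights in LISTA.
In \emph{International Conference on Learning Representations}, 2019.

\bibitem{maleki}
A.~Maleki.
Coherence analysis of iterative thresholding algorithms.
arXiv:0904.1193, 2009.

\bibitem{notes}
O.~Melnyk and S.~Neumayer.
Data-driven regularization for inverse problems.
arXiv:2610.40048, 2026.

\bibitem{mm}
S.~Mukhopadhyay and D.~Mukherjee.
Consecutive support matching induced parameter tuning accelerates momentum iterative hard thresholding.
arXiv:2606.09382, 2026.

\bibitem{polyak}
B.~T. Polyak.
Some methods of speeding up the convergence of iteration methods.
\emph{USSR Computational Mathematics and Mathematical Physics}, 4(5):1--17, 1964.

\bibitem{wla}
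J.-K. Wang, C.-H. Lin, and J.~Abernethy.
A modular analysis of provable acceleration via Polyak's momentum: Training a wide ReLU network and a deep linear network.
arXiv:2010.01618, 2020.

\bibitem{zarka}
J.~Zarka, L.~Thiry, T.~Angles, and S.~Mallat.
Deep network classification by scattering and homotopy dictionary learning.
arXiv:1910.03561, 2019.

\bibitem{zeng}
J.~Zeng, S.~Lin, and Z.~Xu.
Sparse solution of underdetermined linear equations via adaptively iterative thresholding.
arXiv:1310.3954, 2013.

\end{thebibliography}
}

\appendix

\section{Proof of Theorem \ref{thm:linear}}\label{app:linear}

Let $K$ be the least integer $K\ge0$ with $B\rho^{K+1}<\uB/2$. The rates and the target bound are
\[
c^{(k)}=\begin{cases}\rho,&k<K,\\ q,&k\ge K,\end{cases}
\qquad\quad r_k=B\prod_{t=0}^{k-1}c^{(t)} .
\]
The choice of $K$, together with \eqref{eq:noise} and $q<\rho$, gives
\begin{equation}\label{eq:K}
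N\le\uB/2\le r_K,\qquad\quad r_k<\uB/2\quad\text{for }k>K .
\end{equation}

Steps 1--3 serve both theorems. They treat a nonempty set $\Y\subseteq\X$ of instances that share their parameters, with $\gamma^{(k)}>0$ and
\begin{equation}\label{eq:rule}
p^{(k)}=n,\qquad\theta^{(k)}=\gamma^{(k)}\Big(\mu\sup_{\Y}\|\x^{(k)}-\x^*\|_1+C_W\sigma\Big).
\end{equation}
This is a recursive definition, since $\x^{(k)}$ depends only on earlier layers. Our goal is
\begin{equation}\label{eq:goal}
a_k:=\sup_{\Y}\|\x^{(k)}-\x^*\|_\infty\le r_k+N .
\end{equation}

\medskip\noindent
\textbf{Step 1: the iterates vanish outside $S$.}
Suppose that $\x^{(k-1)}$ and $\x^{(k)}$ vanish outside $S$, as they do for $k=0$. For $i\notin S$,
\[
|v_i^{(k)}|=\gamma^{(k)}\Big|\sum_{j\in S}(\W^T\A)_{i,j}(x_j^*-x_j^{(k)})+(\W^T\varepsilon)_i\Big|\le\theta^{(k)},
\]
so $x_i^{(k+1)}=0$. By induction every error $\x^{(k)}-\x^*$ is supported on $S$, and consequently
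\begin{equation}\label{eq:theta}
\theta^{(k)}\le\gamma^{(k)}(\mu s\,a_k+C_W\sigma),\qquad\|\x^{(k)}-\x^*\|_2\le\sqrt s\,a_k .
\end{equation}
Instances with $S=\emptyset$ have zero error and can be ignored from now on.

\medskip\noindent
\textbf{Step 2: plain layers get ahead of the target.}
Let $L>K$ and let all layers $k<L$ be plain. In such a layer,
\[
\bm v_S^{(k)}-\x_S^*=(\I-\Q)(\x_S^{(k)}-\x_S^*)+\W_S^T\varepsilon ,
\]
and by \eqref{eq:Q} this vector has $\ell_\infty$ norm at most $\kappa a_k+C_W\sigma$. Thresholding moves each entry by at most $\theta^{(k)}$, so \eqref{eq:theta} gives
\[
a_{k+1}\le(\kappa+\mu s)a_k+2C_W\sigma=\rho a_k+(1-\rho)N .
\]
As $a_0\le B$, we get $a_k\le B\rho^k+N$ for $k\le L$. For $k\le K$ this is \eqref{eq:goal}.

For $K\le k<L$ the same bound gives $a_{k+1}<\uB$, so no entry of $\x_S^{(k+1)}$ is zero. Hard thresholding either erases an entry or keeps it, hence $\x_S^{(k+1)}=\bm v_S^{(k)}$. Therefore
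\[
a_{k+1}\le\kappa a_k+C_W\sigma,\qquad\quad \x_S^{(k+1)}-\xb=(\I-\Q)(\x_S^{(k)}-\xb).
\]
Since $\kappa<q$ and $\kappa N+C_W\sigma\le N$, the first relation extends \eqref{eq:goal} to all $k\le L$. By \eqref{eq:oracle} and \eqref{eq:K} we have $\|\x_S^{(K)}-\xb\|_\infty\le r_K+3N/2\le3r_K$, so the second relation yields
\begin{equation}\label{eq:ahead}
\|\x_S^{(L)}-\xb\|_\infty\le3\kappa^{L-K}r_K=3(\kappa/q)^{L-K}r_L .
\end{equation}

\medskip\noindent
\textbf{Step 3: a late switch absorbs any constant.}
Take $\beta^{(L)}=0$. From layer $L$ on, we compare the network with the same iteration run on $S$ without thresholding:
\begin{equation}\label{eq:z}
\z^{(k+1)}=\z^{(k)}+\gamma^{(k)}\Q(\xb-\z^{(k)})+\beta^{(k)}(\z^{(k)}-\z^{(k-1)}),\qquad\z^{(L-1)}=\z^{(L)}=\x_S^{(L)} .
\end{equation}

\begin{lemma}[Late switch]\label{lem}
Let $L>K$, let the layers $k<L$ be plain, and let $\beta^{(L)}=0$. Suppose that for all $k\ge L$ and all instances in $\Y$,
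\begin{equation}\label{eq:hyp}
0<\gamma^{(k)}\le2,\qquad\|\z^{(k)}-\xb\|_\infty\le Cq^{k-L}\|\z^{(L)}-\xb\|_\infty .
\end{equation}
If $24\,C(\kappa/q)^{L-K}\le1$, then $\x_S^{(k)}=\z^{(k)}$ for all $k\ge L$, and \eqref{eq:goal} holds for all $k\ge0$.
\end{lemma}

\begin{proof}
For $k\ge L$, \eqref{eq:ahead} and \eqref{eq:hyp} give $\|\z^{(k)}-\xb\|_\infty\le r_k/8$. With \eqref{eq:oracle} and \eqref{eq:K},
\begin{equation}\label{eq:zclose}
\|\z^{(k)}-\x_S^*\|_\infty\le\frac{r_k}8+\frac N2\le\frac{\uB}{16}+\frac N2 .
\end{equation}
So \eqref{eq:goal} will follow once we show $\x_S^{(k)}=\z^{(k)}$. Suppose that this equality holds at indices $L,\dots,k$ for all instances in $\Y$. Then $\bm v_S^{(k)}=\z^{(k+1)}$. Using \eqref{eq:theta}, \eqref{eq:zclose}, $\mu s\le\rho$ and $N\le\uB/2$, we find for $i\in S$ that
\[
\theta^{(k)}\le2\Big(\rho\Big(\frac{\uB}{16}+\frac N2\Big)+(1-\rho)\frac N2\Big)\le\frac{10}{16}\uB,
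\qquad
|v_i^{(k)}|\ge\uB-\frac{\uB}{16}-\frac N2\ge\frac{11}{16}\uB .
\]
Every entry on $S$ is kept, so $\x_S^{(k+1)}=\z^{(k+1)}$.
\end{proof}

\noindent
\textbf{Step 4: switching to momentum.}
Take $\Y=\X$ and $\gamma^{(k)}=1$ for all $k$. Set $\beta^{(k)}=0$ for $k\le L$ and $\beta^{(k)}=q^2$ for $k>L$. These parameters satisfy \eqref{eq:par}. Recurrence \eqref{eq:z} becomes $\z^{(L+j)}-\xb=P_j(\Q)(\z^{(L)}-\xb)$, where
\[
P_{-1}=P_0=1,\qquad P_{j+1}(\lambda)=(1+q^2-\lambda)P_j(\lambda)-q^2P_{j-1}(\lambda).
\]
If $\lambda$ is an eigenvalue of $\Q$, then $|1+q^2-\lambda|\le q^2+\kappa<2q$. The polynomial $\zeta^2-(1+q^2-\lambda)\zeta+q^2$ thus has two distinct conjugate roots, both of modulus $q$, and so $P_j(\lambda)=O(q^j)$. Each $\Q$ is diagonalizable and there are finitely many supports. Hence
\[
C:=\max_{1\le|S|\le s}\ \sup_{j\ge0}\ q^{-j}\|P_j(\Q)\|_\infty<\infty .
\]
This constant satisfies \eqref{eq:hyp} and does not depend on $L$. Since $\kappa<q$, Lemma~\ref{lem} applies for every sufficiently large $L$. By \eqref{eq:goal}, \eqref{eq:theta} and $c^{(k)}\ge q$,
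\[
\|\x^{(k)}-\x^*\|_2\le\sqrt s\,(r_k+N)\le\frac{\sqrt sB}{q}\prod_{t=0}^kc^{(t)}+\sqrt s\,N ,
\]
which is \eqref{eq:linear}. Claim \eqref{eq:c1} follows from \eqref{eq:rates}. Finally, the condition on $k$ in \eqref{eq:c2} says that $C_0\rho^k\le\uB/2$. As $C_0>B\rho$, it forces $k\ge K$ and so $c^{(k)}=q$. \qed

\section{Proof of Theorem \ref{thm:super}}\label{app:super}

Let $\Y$ consist of the given instance, so that \eqref{eq:rule} is the required threshold. After $L$ plain layers, run CG on \eqref{eq:system} from $\z^{(L)}=\x_S^{(L)}$. As long as the residual $\bm g^{(k)}=\Q(\xb-\z^{(k)})$ is nonzero, this means
\[
\bm d^{(k)}=\bm g^{(k)}+\alpha^{(k)}\bm d^{(k-1)},\qquad
\gamma^{(k)}=\frac{\|\bm g^{(k)}\|_2^2}{(\bm d^{(k)})^T\Q\bm d^{(k)}},\qquad
\z^{(k+1)}=\z^{(k)}+\gamma^{(k)}\bm d^{(k)},
\]
where $\bm d^{(L-1)}=\bm 0$, $\alpha^{(L)}=0$, and $\alpha^{(k)}=\|\bm g^{(k)}\|_2^2/\|\bm g^{(k-1)}\|_2^2$ for $k>L$. This is \eqref{eq:z} with $\beta^{(k)}=\alpha^{(k)}\gamma^{(k)}/\gamma^{(k-1)}$. Once the residual vanishes we use plain layers, under which $\z^{(k)}$ stays at $\xb$.

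For a symmetric positive definite matrix $\Q$ of order $|S|$, CG has the following properties \cite{hs}:
\begin{enumerate}
\item $\bm g^{(k)}$ is orthogonal to $\bm d^{(k-1)}$;
\item $(\z^{(k)}-\xb)^T\Q(\z^{(k)}-\xb)$ is nonincreasing in $k$;
\item the solution $\xb$ is reached in at most $|S|$ steps.
\end{enumerate}
Recall that the eigenvalues of $\Q$ lie in $(1/2,3/2)$. The first property gives $\|\bm d^{(k)}\|_2\ge\|\bm g^{(k)}\|_2$, hence $0<\gamma^{(k)}\le2$. The second gives $\|\z^{(k)}-\xb\|_\infty\le\sqrt{3s}\,\|\z^{(L)}-\xb\|_\infty$, and by the third the left side is zero for $k\ge L+s$. So \eqref{eq:hyp} holds with $C=\sqrt{3s}\,q^{-s}$.

Choose $L$ large enough for Lemma~\ref{lem} to apply both here and in Step 4. Then the first $L$ layers use the step sizes and momenta of Theorem~\ref{thm:linear}, and the later layers perform CG. By \eqref{eq:goal} and \eqref{eq:theta}, the $\ell_2$ error is at most $\sqrt s(B\rho^k+N)$ for all $k$. By \eqref{eq:oracle} it is at most $\sqrt sN/2$ for $k\ge L+s$. This proves \eqref{eq:super} with $\bar c^{(0)}=1$, $\bar c^{(k)}=\rho$ for $1\le k<L+s$, and $\bar c^{(k)}=0$ afterwards. \qed

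\section{Some Discussions}\label{app:disc}

The proofs above do not depend on this section.

\medskip\noindent
\textbf{Length of the delay.}
In Step 4 one has $C\le2\sqrt s$. To see this, fix an eigenvalue $\lambda$ and put $h=1+q^2-\lambda$, so that $|h|\le q^2+\rho/2\le3q/2$. The usual quadratic invariant of the recurrence,
\[
V_j=P_j(\lambda)^2-hP_j(\lambda)P_{j-1}(\lambda)+q^2P_{j-1}(\lambda)^2,
\]
satisfies $V_{j+1}=q^2V_j$ and $V_0=\lambda\le3/2$. Completing the square gives $V_j\ge\frac7{16}P_j(\lambda)^2$. Thus $\|P_j(\Q)\|_2\le2q^j$, which proves the claim. Since $\kappa/q\le2\kappa/\rho=1-1/(2s-1)$, Theorem~\ref{thm:linear} holds with
\[
L=K+\big\lceil(2s-1)\log(48\sqrt s)\big\rceil .
\]

\medskip\noindent
\textbf{Superlinear convergence without momentum.}
Theorem 3 in the appendix of \cite{hyper} asserts superlinear convergence with $\beta^{(k)}=0$ throughout. It also follows from Lemma~\ref{lem}. As there, use the reciprocals $1/\lambda_i$ of the eigenvalues of $\Q$ as step sizes for $|S|$ layers, here starting at $L$, and then use plain layers. These steps lie in $(0,2)$. The matrices $\I-\Q/\lambda_i$ have spectral norm at most $2$, and their product is zero. So \eqref{eq:hyp} holds with $C=\sqrt s\,(2/q)^s$, and \eqref{eq:super} follows as in Appendix~\ref{app:super}.

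\medskip\noindent
\textbf{The brace in the threshold.}
We show that Theorem 1 of \cite{hyper} fails for every $\sigma>0$ if the threshold is read as $\theta^{(k)}=\mu\sup_{\X}\{\|\x^{(k)}-\x^*\|_1+C_W\sigma\}$. Let $n=1024$, $m=n-1$ and $s=1$. Delete the all-ones row from the Sylvester--Hadamard matrix of order $n$, divide by $\sqrt m$, and call the result $\A=\W$. Then $\mu=1/m$, $C_W=1/\sqrt m$ and $\|\I-\W^T\A\|_2=1$.

Write $\nu=C_W\sigma$ and $\bm e^{(k)}=\x^{(k)}-\x^*$. If the conclusion held, then for all large $k$ we would have $|\beta^{(k)}|\le1$ and $\|\bm e^{(k)}\|_2\le3\nu$ on all of $\X$. This would give $\theta^{(k)}\le(3\sqrt n+1)\nu/m$. For any $p^{(k)}$, each entry of $\bm e^{(k+1)}$ is within $\theta^{(k)}$ of the corresponding entry of
\[
(\I-\W^T\A)\bm e^{(k)}+\beta^{(k)}(\bm e^{(k)}-\bm e^{(k-1)})+\W^T\varepsilon .
\]
Hence $\|\W^T\varepsilon\|_2\le12\nu+\sqrt n\,\theta^{(k)}\le16\nu$. But the admissible noise $\varepsilon=(\sigma,0,\dots,0)^T$ has $\|\W^T\varepsilon\|_2=\sqrt n\,\nu=32\nu$, a contradiction.

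\end{document}
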